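\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pay}{\mathrm{Pay}}

\title{A Short Proof of the Truthfulness Threshold\\ for the Flux Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the flux mechanism, a player reports her constant consumption in each of $T\ge2$ rounds. She pays what she reports, plus $r$ times the absolute change from her previous report. Suppose that each round independently reveals her consumption with probability $p\in(0,1)$, in which case she cannot under-report, and otherwise reveals nothing. Wu, Khodabakhsh, Li, Nikolova and Pourtourakis's main theorem says that truthful reporting minimizes her expected payment if and only if $r\ge\frac{1-(1-p)^T}{p-p(1-p)^{T-1}}$. We prove this theorem from two one-line inequalities and a telescoping sum. The proof treats all strategies at once and uses no induction and no structural facts about optimal play. It also gives the exact condition for truthfulness when increases and decreases of the report are penalized at different rates.
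\end{abstract}

\section{Introduction}

A center bills a player repeatedly for a resource whose use it can only partly observe. In each round it sees a random lower bound on her consumption, and she may declare any amount that respects this bound. If the bill is simply the declared amount, she will declare the bound. The center therefore needs some other reason for her to tell the truth.

The motivating case is an electricity customer with solar panels. Her meter shows consumption net of production, while a fair share of the grid costs depends on her gross consumption \cite{KHNP19}. If gross consumption is steady, then reports that fluctuate are evidence of lying. The \emph{flux mechanism} of Wu, Khodabakhsh, Li, Nikolova and Pountourakis \cite{WKLNP} accordingly charges a penalty at rate $r$ on every change of report. Their main theorem finds the least rate that makes the player truthful under Bernoulli signals.

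\subsection{Our Contribution}

The threshold in \cite{WKLNP} is the rate at which the player is indifferent between honesty and one particular lie, namely reporting zero until she is first exposed. That rate is easy to compute. The work lies in showing that no other way of lying does better, which \cite{WKLNP} does by analyzing optimal play round by round. We ask a different question.
\begin{quote}
How much can an arbitrary strategy save, given how far its reports move?
\end{quote}
One inequality answers it (Lemma~\ref{lem:main}). The inequality does not involve $r$, and it is tight for the lie just described, so it gives both directions of the theorem.

Throughout, there is one player, her consumption $D>0$ is constant, there are $T\ge2$ rounds with independent signals, and she minimizes her expected total payment, resolving ties toward the truth. Under $Ber(p)$, with $0<p<1$, a signal is $D$ with probability $p$ and $0$ otherwise.

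\medskip
\noindent{\bf Main Result 1} (Theorem~\ref{thm:main}; a new proof of Theorem 3.1 of \cite{WKLNP})
{\em Under $Ber(p)$, the flux mechanism is truthful if and only if
\[
r\ \ge\ r^*:=\frac{1-(1-p)^T}{p-p(1-p)^{T-1}}.
\]}

The proof takes about half a page. It allows reports that are fractional, randomized, dependent on the entire past, or larger than $D$. Because it accounts for upward and downward changes separately, it also shows that only the upward ones need the full rate.

\medskip
\noindent{\bf Main Result 2} (Theorem~\ref{thm:two})
{\em Under $Ber(p)$, if increases of the report are penalized at rate $r_\uparrow$ and decreases at rate $r_\downarrow$, the mechanism is truthful if and only if $r_\uparrow\ge r^*$ and $r_\downarrow\ge1$.}
\medskip

For completeness we also give short proofs of the two other single-player theorems of \cite{WKLNP}: the optimal reports at every penalty rate (Theorem~\ref{thm:all}) and approximate truthfulness for general signals (Theorem~\ref{thm:general}). Neither is used for the main results. We do not treat the multi-player model of \cite{WKLNP}.

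\subsection{Related Works}

Khodabakhsh, Horn, Nikolova and Pountourakis \cite{KHNP19} proposed an early form of the penalty. The model, the threshold, the basic strategies and the choice of the deviation that shows necessity are all due to Wu et al.\ \cite{WKLNP}. The only earlier proofs of the threshold that we know are the two in that paper, whose arXiv numbering we follow.

The first rests on four lemmas (Lemmas 3.1--3.4 there). They state that optimal reports are $0$ or $D$, that each round has a critical rate, that a truthful previous report can only lower this rate, and that the first-round rate falls with the horizon. Two expected payments are then computed and equated. The second proof (Appendix D there) solves the dynamic program by backward induction in four parameter ranges, and finds all optimal strategies along the way. Our proof of Main Result~1 needs none of the four lemmas and no value function. Our Appendix~\ref{app:all}, in contrast, is a condensed form of their second proof.

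The tools we use are standard. We split total variation into upward and downward parts. We also factor the expectation of a past decision times a fresh independent event, as in the usual proof of Wald's identity \cite{Wald44}. What we add is the way these combine into a tight bound. For the wider subject of mechanisms that detect lies only with some probability, see \cite{CESY12,BK19}.

\section{Problem Statement}

As in \cite{WKLNP}, rounds are indexed by the number remaining, so play starts in round $T\ge2$ and ends in round $1$. The consumption is $D>0$ and the penalty rate is $r\ge0$. Round $t$ has three steps.
\begin{itemize}
\item A signal $y_t\in[0,D]$ is drawn from a fixed distribution $F$, independently of the past.
\item The player sees $y_t$ and reports some $b_t\ge y_t$.
\item She is charged $b_t$ and, if $t<T$, the penalty $r|b_t-b_{t+1}|$.
\end{itemize}
A \emph{strategy} $b$ specifies each $b_t$ as a measurable function of $y_T,\dots,y_t$ and of private randomness independent of the signals. Its total payment is
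\[
\Pay(b)=\sum_{t=1}^{T}b_t+r\sum_{t=1}^{T-1}|b_t-b_{t+1}|.
\]
The player minimizes $\E[\Pay(b)]$. A strategy with infinite expected payment is never optimal, so we consider only integrable reports. Ties are resolved toward the truth, so the mechanism is \emph{truthful} exactly when reporting $D$ in every round minimizes the expected payment.

\section{Bernoulli Distributions}\label{sec:ber}

Let $F=Ber(p)$ with $0<p<1$, and write $q=1-p$. The player is \emph{busted} in round $t$ if $y_t=D$. Since $q(1-q^{T-1})+p=1-q^T$, the threshold can be written as
\begin{equation}\label{eq:rstar}
r^*=\frac{1-q^T}{p(1-q^{T-1})}=\frac1p+\frac1{1-q^{T-1}}-1.
\end{equation}
In particular $r^*>1/p>1$.

\subsection{Basic Strategies}

We need two of the strategies named in \cite{WKLNP}.

\begin{definition}
\emph{Honest-till-end} always reports $D$. \emph{Lying-till-busted} reports $0$ before the first round in which the player is busted, and $D$ from that round on.
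\end{definition}

Honest-till-end pays $TD$. For any other strategy, let $x_t=D-b_t$ be the size of the lie in round $t$, which may be negative. Define the savings, the total rise and the total fall of the reports by
\[
S=\sum_{t=1}^{T}x_t,\qquad
U=\sum_{t=1}^{T-1}(b_t-b_{t+1})^+,\qquad
W=\sum_{t=1}^{T-1}(b_{t+1}-b_t)^+,
\]
where $z^+=\max\{z,0\}$. Then
\begin{equation}\label{eq:pay}
\Pay(b)=TD-S+r(U+W).
\end{equation}

\subsection{Main Theorems}

A player who is busted must have climbed to $D$ since the previous round, and must also have climbed to $D$ since the first round. These two facts bound her savings.

\begin{lemma}\label{lem:main}
Every strategy satisfies
\[
\E[S]\le r^*\,\E[U]+\E[W],
\]
with equality for lying-till-busted.
\end{lemma}

\begin{proof}
Let $B_t$ be the event that the player is busted in round $t$, and let $B=B_{T-1}\cup\dots\cup B_1$. On $B_t$, for $t<T$, we have $b_t\ge D$. Hence $b_t-b_{t+1}\ge x_{t+1}$ and $U\ge b_t-b_T\ge x_T$. It follows that, for every outcome,
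\begin{equation}\label{eq:path}
\sum_{t=1}^{T-1}x_{t+1}\one_{B_t}\le U
\qquad\text{and}\qquad
x_T\one_B\le U.
\end{equation}
A report is independent of the signals that come after it. Taking expectations therefore gives
\begin{equation}\label{eq:exp}
p\sum_{t=2}^{T}\E[x_t]\le\E[U]
\qquad\text{and}\qquad
(1-q^{T-1})\,\E[x_T]\le\E[U].
\end{equation}
The first sum omits only the last lie, and telescoping gives $x_1=x_T-U+W$. So
\[
\E[S]=\sum_{t=2}^{T}\E[x_t]+\E[x_T]-\E[U]+\E[W]
\le\Big(\frac1p+\frac1{1-q^{T-1}}-1\Big)\E[U]+\E[W],
\]
and the bracket is $r^*$ by \eqref{eq:rstar}.

For lying-till-busted, both sides of both inequalities in \eqref{eq:path} equal $D$ if $y_T=0$ and $B$ occurs, and equal $0$ otherwise. Thus equality holds throughout.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.1]{WKLNP}}]\label{thm:main}
Under $Ber(p)$, the flux mechanism is truthful if and only if $r\ge r^*$.
\end{theorem}

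\begin{proof}
By \eqref{eq:pay} and Lemma~\ref{lem:main}, every strategy satisfies
\[
\E[\Pay(b)]-TD\ \ge\ (r-r^*)\,\E[U]+(r-1)\,\E[W].
\]
If $r\ge r^*$, the right side is nonnegative because $r^*>1$, so honest-till-end is optimal. For lying-till-busted the two sides are equal, $W=0$ and $\E[U]>0$. If $r<r^*$, that strategy is therefore strictly cheaper than honest-till-end.
\end{proof}

The proof explains the two parts of $r^*=\frac1p+\frac{q^{T-1}}{1-q^{T-1}}$. The first covers the lies in all rounds but the last, each of which is exposed one round later with probability $p$. The second is the surcharge for the last round, which no later signal checks. It is now evident that $r^*$ decreases to $1/p$ as $T$ grows. Monotonicity in $T$ was an ingredient of the first proof in \cite{WKLNP}, and here it is a consequence.

Theorem~\ref{thm:main} does not say what the player does when $r<r^*$. We record the answer, which is known, and prove it separately in Appendix~\ref{app:all}. Put $h(t)=\frac{1-q^t}{p(2-q^{t-1})}$.

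\begin{theorem}[{\cite[Section 3]{WKLNP}}]\label{thm:all}
Under $Ber(p)$, the following rule is optimal, and it reports $D$ whenever that report is optimal. If $y_t=D$, report $D$. If $y_t=0$, report $0$, except in two cases, in which the report is $D$:
\begin{itemize}
\item $t=T$ and $r\ge r^*$;
\item $t<T$, $b_{t+1}=D$ and $r\ge r_t^{(D)}$.
\end{itemize}
Here $r_1^{(D)}=1$. For $t\ge2$, $r_t^{(D)}=h(t)$ if $p\le\frac12$, and $r_t^{(D)}=\frac1{2p}$ if $p>\frac12$.
\end{theorem}

\section{A Reduction for Arbitrary Distributions}

A strategy is \emph{$\alpha$-truthful} if all its reports are at least $\alpha D$. Theorem 4.1 of \cite{WKLNP} says that the Bernoulli threshold with $p=1-F(\alpha D)$ secures this weaker property for a general $F$. We obtain it by cutting the reports at height $\alpha D$, a standard device for total variation.

\begin{theorem}\label{thm:general}
Let $\alpha\in(0,1]$ and $p\in(0,1)$. Suppose that $\Pr(y_t\ge\alpha D)\ge p$ and that $r\ge r^*$, with $r^*$ as in \eqref{eq:rstar}. Then for every strategy $b$, the $\alpha$-truthful strategy $\overline b_t=\max\{b_t,\alpha D\}$ has no larger expected payment.
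\end{theorem}

\begin{proof}
Put $a=\alpha D$ and $\underline b_t=\min\{b_t,a\}$. We have $b_t=\overline b_t+\underline b_t-a$, and the increments of $\overline b$ and $\underline b$ never have opposite signs. Hence
\[
\Pay(b)=\Pay(\overline b)+\Pay(\underline b)-Ta.
\]
Apply the proof of Lemma~\ref{lem:main} to the sequence $\underline b$, with $a$ in place of $D$ and $B_t=\{y_t\ge a\}$. On $B_t$ we have $\underline b_t=a$, so \eqref{eq:path} holds. The lies $a-\underline b_t$ are nonnegative, $\Pr(B_t)\ge p$ and $\Pr(B)\ge1-q^{T-1}$, so \eqref{eq:exp} holds too. As in Theorem~\ref{thm:main}, we conclude that $\E[\Pay(\underline b)]\ge Ta$.
\end{proof}

\section{Extension: Two Penalty Rates}

Return to $Ber(p)$, and replace the total penalty $r(U+W)$ by $r_\uparrow U+r_\downarrow W$, where $r_\uparrow,r_\downarrow\ge0$. Lemma~\ref{lem:main} does not mention the penalty, so it still applies.

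\begin{theorem}\label{thm:two}
Under $Ber(p)$, the two-rate mechanism is truthful if and only if $r_\uparrow\ge r^*$ and $r_\downarrow\ge1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:main}, any strategy's expected payment minus $TD$ is at least $(r_\uparrow-r^*)\E[U]+(r_\downarrow-1)\E[W]$. This proves sufficiency. If $r_\uparrow<r^*$, lying-till-busted attains this bound and makes it negative. If $r_\downarrow<1$, the player can report $D$ in rounds $T,\dots,2$ and $y_1$ in round $1$, which lowers her expected payment by $(1-r_\downarrow)qD>0$.
\end{proof}

\section{Conclusion and Open Problems}

The truthfulness threshold of the flux mechanism is the best coefficient of $\E[U]$ in an inequality between savings and the movement of reports. Proving that inequality takes only the two bounds in \eqref{eq:path}.

Independence of the signals is what turns \eqref{eq:path} into \eqref{eq:exp}. It would be interesting to find a tight replacement for correlated signals, such as those produced by persistent weather. Another question is whether a similar inequality can handle dominant strategies in the cost sharing model of \cite{WKLNP}, where a player's report may change what the others do later.

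\appendix
\section{Proof for Theorem~\ref{thm:all}}\label{app:all}

We follow the backward induction of \cite[Appendix D]{WKLNP}, but track a single slope that serves all parameter ranges. Capping the reports at $D$ raises no penalty and strictly lowers any report above $D$, so we restrict reports to $[0,D]$.

\paragraph{The slope.}
Let $V_t(b)$ be the optimal expected payment in the last $t$ rounds after a report $b$, with $V_0=0$. Define
\[
g_1=1,\qquad g_{t+1}=1-pr+q\min\{g_t,r\}.
\]
We claim that $g_t>-r$ and that $z+V_{t-1}(z)=g_tz+\text{const}$ on $[0,D]$. This is clear for $t=1$. Assume it for some $t<T$, and consider round $t$ with previous report $b$.

If $y_t=D$, the remaining cost is $-rb+\text{const}$. If $y_t=0$, the player minimizes $r|z-b|+g_tz$ over $z\in[0,D]$. Because $g_t>-r$, any $z>b$ is strictly worse than $z=b$. If $g_t\le r$ then $z=b$ is optimal, and if $g_t>r$ then only $z=0$ is optimal. In both cases the minimum is $\min\{g_t,r\}\,b$. Hence $b+V_t(b)$ is affine with slope $g_{t+1}$, and $g_{t+1}\ge1-r>-r$. This proves the claim.

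So in a round $t<T$ with $y_t=0$, a previous report of $0$ is repeated, and a previous report of $D$ is repeated exactly when $g_t\le r$. In round $T$ with $y_T=0$, the player minimizes $g_Tz$, so she reports $D$ if $g_T\le0$ and $0$ otherwise. To evaluate these conditions, compare $g_t$ with
\[
\ell_t=\frac{1-q^t}{p}-r(1-q^{t-1}),
\]
which satisfies $\ell_1=1$ and $\ell_{t+1}=1-pr+q\ell_t$. The two sequences agree up to and including the first index at which they exceed $r$.

\paragraph{Later rounds.}
For $t=1$, the condition $g_1\le r$ is $r\ge1$. Let $t\ge2$. If $2pr\ge1$, then $g_t\le1-pr+qr\le r$. If $2pr<1$, then $1-pr+qr>r$, so each sequence stays above $r$ once it exceeds $r$. In that case $g_t\le r$ is equivalent to $\ell_t\le r$, that is, to $r\ge h(t)$. The threshold is therefore $\min\{h(t),\frac1{2p}\}$. Finally, $h(t)\le\frac1{2p}$ is equivalent to $q^{t-1}\le2q^t$, that is, to $p\le\frac12$.

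\paragraph{The first round.}
If $r\le1/p$, then $r<r^*$, and the recursion gives $g_t>0$ for all $t$. If $r>1/p$, then $g_t\le r$ for all $t$ by the previous paragraph, so $g_T=\ell_T$. This is at most $0$ exactly when $r\ge r^*$. \qed

\end{document}
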